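# Hyperbolic Regression Is Convex in Θ(d) Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with outputs in hyperbolic space are commonly trained by least squares in a tangent space. That loss is convex in the prediction, but it does not target the conditional Fréchet mean, which is optimal for squared geodesic error. We ask how many real outputs a convex loss needs in order to recover this mean exactly. For responses in any ball of $d$-dimensional hyperbolic space, the answer is $\Theta(d)$, with constants independent of the radius and the curvature. The loss we construct satisfies a linear excess-risk inequality. The two standard constructions cannot achieve this: least squares fails in every finite dimension, and a convex loss that reproduces the geodesic loss needs $\Omega(dR)$ outputs on a ball of large radius $R$. Combined with truncation and a pseudo-dimension bound, our loss gives a strongly universally consistent learner with $O(d)$ outputs under only a second moment assumption.

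## I. Introduction

Hyperbolic space is a standard home for hierarchical data, and neural architectures have been adapted to it by passing through exponential and logarithmic maps [2]. Ghosh, Bose and Das [1] propose a statistical analysis along the same lines. They pull the response back to a tangent space, truncate it near the boundary of the Poincaré ball, and combine a capacity bound with universal approximation. We apply this idea to a different problem: the prediction dimension of consistent convex losses.

***Tangent-Space Least Squares.*** The loss in [1] is $|u-\log_0 y|^2$, and its regression function is $\mathbb E[\log_0Y\mid X]$. The intrinsic risk is
$$\mathcal E(h)=\mathbb E\,\rho(h(X),Y)^2,$$
where $\rho$ is geodesic distance. Its minimizer is the conditional Fréchet mean, which is a different function in general.

***Convex Surrogates.*** One can instead predict a vector $u\in\mathbb R^k$, train with a loss $L(u,y)$ that is convex in $u$, and decode with a link $\psi$. Finding the least $k$ for which this is consistent is a basic question about surrogate losses [4], [5], [7]. Convex losses exist for essentially all elicitable continuous real-valued targets on finite outcome spaces [6]. Vector-valued targets are much less understood.

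For the hyperbolic Fréchet mean, the method of [7] gives $k\ge d$. The consistent surrogate known for manifold-valued responses takes values in an infinite-dimensional Hilbert space [8]. We know of no earlier finite upper bound.

We close this gap up to an absolute constant. The tangent chart remains our last step, but the loss itself chooses the base point. Truncation supplies the compactness needed to merge this choice and the final fit into one convex function. We use the scheme of [1], but none of its theorems.

***Our Contributions***

- We construct a consistent convex surrogate of dimension $O(d)$ for every radius and curvature (Theorem 2).
- We show that this order is optimal, that least squares fails in every finite dimension, and that embedding the loss costs $\Omega(dR)$ dimensions (Theorem 3).
- We obtain strong universal consistency for the intrinsic risk with $O(d)$ outputs and unbounded responses (Theorem 4).

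## II. Related Works

**Prediction Dimension of Convex Losses.** Ramaswamy and Agarwal [4] introduced convex calibration dimension. Finocchiaro, Frongillo and Waggoner [7] extended their lower bound to continuous targets, and Zhang [11] gives a recent application to the F1 loss. The usual upper bounds come from least squares on a feature map or from embedding the target loss in a convex one [9], as in the logarithmic-dimensional surrogate for abstention [10]. Theorem 3 shows that neither method can prove Theorem 2.

**Regression on Manifolds.** Structured prediction [8] and Fréchet regression [12], [13] form weights on the training responses and solve a weighted Fréchet mean problem at each test input. Our predictor has $O(d)$ real outputs and a fixed link.

**Borrowed Tools.** Adaptive stages are a form of conditional elicitation [14]. Convexification by adding a quadratic is classical [15]. Lemma 6 uses the nonsingularity of polynomial multiplication, familiar from Hopf [16]. Lemma 7 is a dual certificate of the kind used in phase retrieval [17]. We use the robustness of the geometric median as in [19]. Lemma 11 is related to self-concordance of squared distance [20], and the Newton analysis follows [21]. The volume argument in Theorem 3 is that of Danzer and Grünbaum [22].

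## III. Preliminaries

Throughout, $d\ge2$. The letter $C$ denotes absolute constants that may change from line to line. For a symmetric matrix $Q$, write $Q[v]=v^\top Qv$. For a unit vector $e$, write $\Pi_e=I-ee^\top$.

**Poincaré Ball.** Let $\mathbb D^d$ be the unit ball with curvature $-1$ and Möbius addition $\oplus$. Let $\mathcal B=\mathcal B_R$ be the closed ball of hyperbolic radius $R$ about $0$. A ball of radius $R$ in curvature $-c$ rescales to $\mathcal B_{\sqrt cR}$, so this normalization loses nothing.

We identify tangent spaces with $\mathbb R^d$ through the normalized coordinate frame. If $y$ lies at distance $\rho$ from $x$ in the unit direction $e=e_x(y)$, put
$$\Phi_x(y)=(-x)\oplus y=\tanh(\rho/2)\,e,\qquad \mathsf k_x(y)=\frac{2\Phi_x(y)}{1+|\Phi_x(y)|^2}=\tanh(\rho)\,e .$$
The map $\Phi_x$ is an isometry sending $x$ to $0$. For $x\ne0$, let $x^*=x/|x|^2$ and $\sigma=|x|^{-2}-1$. The standard inversion identities [26] are
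$$|\Phi_x(y)+x^*|\,|y-x^*|=\sigma,\qquad |\Phi_x(y)-\Phi_x(y')|=\frac{\sigma|y-y'|}{|y-x^*||y'-x^*|}.\tag{1}$$

**Geodesic Segments.** We need two facts about the geodesic segment $[p,p']$.

- **(S1)** If $|p-p'|\ge\delta$ with $\delta\le1$, the segment passes within distance $\log(4/\delta)$ of $0$. Indeed, a segment at distance $D$ lies in a hyperbolic half-space of Euclidean diameter $2/\cosh D$.
- **(S2)** If $n$ is a unit vector and $|p-n|,|p'+n|\le\delta\le1/4$, the segment passes within distance $3\delta$ of $0$. Indeed, $\mathsf k_0$ is 2-Lipschitz on the closed unit ball, fixes $\pm n$, and straightens geodesics. The midpoint of the straightened segment has norm at most $2\delta$.

**Fréchet Mean.** For a probability measure $P$ on $\mathcal B$, let $F(x)=\frac12\mathbb E_P\rho(x,Y)^2$. Its unique minimizer $m=m(P)$ lies in $\mathcal B$ [3]. Put $\Delta(x)=F(x)-F(m)$. Nearest-point projection onto $\mathcal B$ does not increase $F$.

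The function $w(t)=t\coth t$ is 1-Lipschitz and satisfies $\max(1,t)\le w(t)\le1+t$. Define
$$w_x(y)=w(\rho(x,y)),\qquad W_x=\mathbb Ew_x(Y),\qquad d\pi_x=w_x\,dP/W_x,$$
$$H_{x,y}=I+(w_x(y)-1)\Pi_{e_x(y)}.$$
The gradient and Hessian of $F$ are
$$\nabla F(x)=-\mathbb E\log_xY=-W_x\int\mathsf k_x\,d\pi_x,\qquad H_x=\mathbb EH_{x,Y},\qquad I\preceq H_x\preceq W_xI .$$
Write $W=W_m$ and $\lambda=\lambda_{\min}(H_m)$. Then $1\le\lambda\le W\le1+2R$.

Strong convexity gives $\Delta(x)\ge\rho(x,m)^2/2$ and $\rho(x,m)\le|\nabla F(x)|\le W_x$. Since $w$ is 1-Lipschitz,
$$W/2\le W_x\le W+\rho(x,m),\qquad \sup_A|\pi_q(A)-\pi_x(A)|\le 2\rho(q,x)/W.\tag{2}$$
The triangle inequality and the Hessian bound give, respectively,
$$F(x')\le F(x)+W_xD+\tfrac12D^2\ \text{ if }\rho(x,x')\le D,\qquad \Delta(x')\le\tfrac12(W+D)D^2\ \text{ if }\rho(m,x')\le D.\tag{3}$$
Finally, for a unit vector $\nu$ and $0<\varepsilon\le1$,
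$$\int\langle\mathsf k_x,\nu\rangle\,d\pi_x\le0\quad\Longrightarrow\quad\pi_x\{\langle\Phi_x,\nu\rangle\ge1-\varepsilon\}\le\frac1{2-\varepsilon}\le\frac{1+\varepsilon}2,\tag{4}$$
because the integrand is at least $1-\varepsilon$ on this set and at least $-1$ elsewhere.

**Convex Extension.** Let $f$ be convex and $\Lambda$-Lipschitz on a compact convex set $K$, with $\Lambda>0$. Let $p_K$ be the Euclidean projection onto $K$. The function $\bar f(b)=\min_{b'\in K}\{f(b')+2\Lambda|b-b'|\}$ is convex and Lipschitz on the whole space, and it equals $f$ on $K$. Since $|b'-p_Kb|\le|b'-b|$ for $b'\in K$,
$$\bar f(b)\ge f(p_Kb)+\Lambda|b-p_Kb|.\tag{5}$$
Continuous dependence on parameters is preserved.

## IV. Proposed Construction

A **protocol** is a finite list of stages $(K_i,\ell_i)$. Each $K_i$ is a nonempty compact convex subset of $\mathbb R^{k_i}$. Each loss $\ell_i(u_1,\dots,u_i,y)$ is jointly continuous, and is convex and uniformly Lipschitz in $u_i\in K_i$. The **size** of the protocol is $\sum_ik_i$.

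A **transcript** for $P$ is a tuple $u$ in which every $u_i$ minimizes $\mathbb E_P\ell_i(u_1,\dots,u_{i-1},\cdot,Y)$ over $K_i$. In a **$\zeta$-transcript**, each $u_i$ minimizes to within $\zeta$. The **output** of a protocol is a continuous function of $u$. The protocol itself does not depend on $P$.

Two kinds of stage recur.

- Weighted least squares returns a weighted mean of a continuous vector-valued function of $Y$.
- A **line search** minimizes $F$ along a geodesic segment whose endpoints depend continuously on earlier answers. It has size one and returns a point at least as good as both endpoints.

We build a protocol of size $O(d)$ whose output is $m(P)$. It has three phases.

1. A bounded number of searches, based on geometric medians in the Poincaré ball, reach $\Delta\le C\lambda$.
2. A bounded number of Newton steps make $\Delta/\lambda$ a small constant.
3. A correction of mean zero makes every individual loss convex on an ellipsoid containing the mean. One more stage then finds the mean exactly.

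We then merge the protocol into a single convex loss.

## V. Theoretical Analyses

**Definition 1.** A *convex surrogate of dimension $k$* is a loss $L:\mathbb R^k\times\mathcal B\to\mathbb R$, convex in its first argument, together with a link $\psi:\mathbb R^k\to\mathbb D^d$. It is *consistent* if, for every finitely supported $P$, the function $\mathbb E_PL(\cdot,Y)$ attains its minimum and $\psi$ sends every minimizer to $m(P)$.

This is the indirect elicitation condition of [7]. Our lower bounds use only this weak requirement. The upper bound gives more.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $d\ge2$ and $R>0$, there are a convex surrogate $(L,\psi)$ of dimension $k\le Cd$ and a number $\Gamma=\Gamma(d,R)<\infty$ such that*
$$F(\psi(u))-F(m(P))\le\Gamma\Big(\mathbb E_PL(u,Y)-\min_{u'}\mathbb E_PL(u',Y)\Big)\tag{6}$$
*for every $u\in\mathbb R^k$ and every Borel probability measure $P$ on $\mathcal B$. The loss is continuous and uniformly Lipschitz in $u$. The link is continuous with values in $\mathcal B$. All minimizers lie in a fixed compact set.*

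**Theorem 3.** *Let $d\ge2$ and $R>0$.*

1. *Every consistent convex surrogate has $k\ge d$.*
2. *For no finite $k$ is there a map $\varphi:\mathcal B\to\mathbb R^k$ such that $\mathbb E_P\varphi(Y)$ determines $m(P)$ for all finitely supported $P$. In particular, no loss $|u-\varphi(y)|^2$ is consistent, whatever the link.*
3. *Suppose a convex $L$ embeds the geodesic loss: some $\iota:\mathcal B\to\mathbb R^k$ satisfies $L(\iota(x),y)=\rho(x,y)^2$, and $\iota(m(P))$ minimizes $\mathbb E_PL$ for every finitely supported $P$. Then*
$$k\ge(d-1)\frac{\log\cosh(R/2)}{\log18}.$$

For the statistical result, let $(X,Y)$ take values in $\mathbb R^p\times\mathbb D^d$. Let $Y^{(R)}$ be the projection of $Y$ onto $\mathcal B_R$. Let $\mathcal G_n$ be countable classes of real measurable functions with two properties:

- their pseudo-dimension is $o(n)$;
- the $L^1(\mu)$ distance from $g$ to $\mathcal G_n$ tends to zero for every probability measure $\mu$ and bounded measurable $g$.

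Slowly growing ReLU networks with rational weights are an example [25].

Split an i.i.d. sample of size $n$ into halves, and put $N_n=\lceil n^{1/8}\rceil$. For $R=1,\dots,N_n$, take $(L_R,\psi_R)$ from Theorem 2. Clip the functions in $\mathcal G_n^k$ to a fixed box containing the minimizers of $L_R$. On the first half, minimize the empirical mean of $L_R(g(X),Y^{(R)})$ over this class to within $1/n$, and set $h_{n,R}=\psi_R\circ g$. Let $h_n$ be the candidate with the smallest empirical mean of $\rho(h_{n,R}(X),Y^{(N_n)})^2$ on the second half.

**Theorem 4.** *For every distribution with $\mathbb E\rho(0,Y)^2<\infty$, we have $\mathcal E(h_n)\to\inf_h\mathcal E(h)$ almost surely.*

**Remark (Interpretation of the bounds).** The dimension is independent of $R$, but $L$ and $\Gamma$ are not. The constant $C$ is very large, and we obtain $\Gamma$ by compactness. Convexity is in the prediction $u$, as usual for surrogate losses. We make no claim about efficient training.

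### A. Operations on Protocols

**Lemma 5 (Merging stages).** *Fix a protocol, let $K=\prod_iK_i$, and let $\zeta>0$. There are $\gamma>0$ and a continuous loss $L$ on $K\times\mathcal B$, convex and uniformly Lipschitz in $u$, such that for every $P$, every $\gamma$-minimizer of $\mathbb E_PL$ is a $\zeta$-transcript.*

*Proof.* We induct on the number of stages. The empty protocol is trivial. Write the last loss as $\ell(h,v,y)$, where $h$ lists the earlier answers. Let $(L',\gamma')$ serve for the earlier stages.

Extend $\ell$ to all $h$ by projection and to all $v$ by convex extension. Mollify in $(h,v)$ and add a small multiple of $|v|^2$. This gives $\tilde\ell$ with $|\tilde\ell-\ell|\le\zeta/4$ on $K\times\mathcal B$. On this set its first and second derivatives in $(h,v)$ are bounded, and $\nabla_v^2\tilde\ell\succeq\theta I$ for some $\theta>0$. By the Schur complement criterion, $G=\tilde\ell+B|h|^2$ is jointly convex on $K$ for large $B$.

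Choose $\varepsilon>0$ with $\varepsilon\operatorname{osc}G\le\gamma'/2$, where $\operatorname{osc}$ is the maximum minus the minimum on $K\times\mathcal B$. Put $L=L'+\varepsilon G$ and $\gamma=\min(\gamma'/2,\varepsilon\zeta/2)$.

Let $(h,v)$ be a $\gamma$-minimizer. Varying $h$ shows that $h$ is a $\gamma'$-minimizer of $\mathbb EL'$. Varying $v$ shows that $v$ minimizes $\mathbb E\tilde\ell(h,\cdot,Y)$ to within $\zeta/2$. Hence it minimizes $\mathbb E\ell(h,\cdot,Y)$ to within $\zeta$. ∎

We will need an eigenvector, whose sign cannot be chosen continuously. For a symmetric matrix $N$, let $\operatorname{gap}(N)$ be the difference between its two smallest eigenvalues. Put
$$\chi(N)=\min\{1,(8\operatorname{gap}(N)-1)_+\}.$$
Where the gap is positive, the unordered pair of bottom unit eigenvectors depends continuously on $N$.

**Lemma 6 (Both signs at once).** *Let $N$ be an earlier answer. Consider a stage of size $k$ with domain $K$, whose loss $\ell(h,n,b,y)$ also depends continuously on a unit vector $n\in\mathbb R^d$, with a uniform Lipschitz constant in $b$. There are an ordinary stage of size $2k+d-1$, with answer $u$, and a continuous function $b(u,n)\in K$ with the following property. In every transcript with $\chi(N)>0$, the point $b(u,n)$ minimizes $\mathbb E\ell(h,n,\cdot,Y)$ for both bottom unit eigenvectors $n$ of $N$.*

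*Proof.* Let $T_n:\mathbb R^k\to\mathbb R^{k+d-1}$ be multiplication by the polynomial with coefficient vector $n$. It is injective and odd in $n$, so $T_n^\top$ is surjective and odd.

For $u=(u',u'')$, put $\tilde b(u,n)=u'+T_n^\top u''$. The map $u\mapsto(\tilde b(u,n),\tilde b(u,-n))$ is surjective. By compactness of the sphere, the image of one sufficiently large ball contains $K\times K$ for every $n$. On this ball use the loss
$$\chi(N)\big[\bar\ell(h,n,\tilde b(u,n),y)+\bar\ell(h,-n,\tilde b(u,-n),y)\big],$$
where $n$ is a bottom unit eigenvector, and use zero where $\chi(N)=0$.

This loss does not depend on the sign of $n$. It is therefore continuous, and it is convex in $u$. If $\chi(N)>0$, then by (5) every minimizer solves both problems inside $K$. Take $b=p_K\circ\tilde b$. ∎

The function $b(u,n)$ is defined for every unit vector $n$. Later applications of the lemma may therefore use both $b(u,n)$ and $b(u,-n)$.

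### B. A Small Space of Matrices

The next lemma lets us measure a Hessian up to a factor of two with $O(d)$ numbers, however ill-conditioned it is.

**Lemma 7.** *There are a space $V$ of symmetric $d\times d$ matrices, with $I\in V$ and $\dim V\le Cd$, and a continuous map $M:S^{d-1}\to V$, such that*
$$\tfrac12\Pi_e\preceq M(e)\preceq\Pi_e\quad\text{for every unit vector }e.$$

*Proof.* Gordon's inequality [18] states that, for a compact subset $S$ of a Euclidean unit sphere and a standard Gaussian matrix $G$ with $j$ rows,
$$\mathbb E\min_{A\in S}|GA|\ge\sqrt{j-1}-\mathbb E\max_{A\in S}\langle g,A\rangle,$$
where $g$ is a standard Gaussian vector.

Let $S$ consist of the symmetric matrices with Frobenius norm $1$ and nuclear norm $\|A\|_1\le6$. The last expectation is at most $6\,\mathbb E\|g\|_{\rm op}\le12\sqrt d$. So some $G$ with $144d+2$ rows has kernel disjoint from $S$. Let $V$ be spanned by these rows and $I$. Every symmetric $A\perp V$ then satisfies
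$$\operatorname{tr}A=0,\qquad\|A\|_1\ge6\|A\|_{\rm op}.\tag{7}$$

Fix $e$ and write $\Pi=\Pi_e$. Since $A-\Pi A\Pi=ee^\top A+\Pi Aee^\top$, we have $\|\Pi A\Pi\|_1\ge4\|A\|_{\rm op}\ge4|A[e]|$. By Hahn–Banach there is a symmetric $Z$ with $\|Z\|_{\rm op}\le1/4$ and $\langle Z,\Pi A\Pi\rangle=A[e]$ for all $A\perp V$.

The matrix $M_e=\frac34(\Pi+\Pi Z\Pi)$ is orthogonal to every such $A$, so it lies in $V$. It annihilates $e$, and its eigenvalues on $e^\perp$ lie in $[9/16,15/16]$.

It remains to make the choice continuous. The map $V\ni M\mapsto Me$ is onto. Otherwise a nonzero matrix $be^\top+eb^\top$ would be orthogonal to $V$, contrary to (7). Its kernel $V_e$ therefore varies continuously with $e$. For $e'$ near $e$, the orthogonal projection of $M_e$ onto $V_{e'}$ satisfies the required inequalities. A partition of unity joins these local choices. ∎

### C. Global Localization

Fix
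$$\eta=10^{-6},\qquad\tau=\frac{1-\tanh^2R}{2\sqrt{1+2R}}.$$
Let $q\in\mathcal B$ be the current point. Let $\omega(y)$ be either $1$ or $w_q(y)$, and let $\pi$ be the probability measure proportional to $\omega\,dP$.

In Lemmas 8 and 9 we apply the isometry $\Phi_q$. Thus $q=0$, and all responses lie in the Euclidean ball $K_0=\{|y|\le\tanh R\}$.

**Lemma 8 (One search).** *There is a protocol of size at most $Cd$ with the following property. Every transcript determines a set $Z\ni q$ of at most four points and an output $q'\in\mathcal B$ such that:*

1. *every Euclidean ball $B(c,r)$ with $r\ge\tau$ and $\pi(B(c,r))\ge\frac12-\eta$ has a point of $Z$ within Euclidean distance $r/\eta$ of $c$;*
2. *$F(q')\le F(x)$ for every $x$ on a geodesic segment with endpoints in $Z$.*

*Proof.* First find the minimizer $\mu\in K_0$ of $\int\sqrt{|\mu-y|^2+\tau^2}\,d\pi$. It is also the global minimizer. Hence
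$$U(y)=\frac{y-\mu}{\sqrt{|y-\mu|^2+\tau^2}}\quad\text{satisfies}\quad\int U\,d\pi=0 .$$
Next measure $N=\int|U|^2M(U/|U|)\,d\pi\in V$, with the integrand set to zero where $U=0$.

Using Lemma 6, find for both bottom eigenvectors $n$ of $N$ a minimizer $z_n\in K_0$ of
$$\int\langle U(y),n\rangle_+\,|z-y|\,d\pi(y).$$
Put $Z=\{q,\mu,z_n,z_{-n}\}$ if $\chi(N)=1$, and $Z=\{q,\mu\}$ otherwise.

*Property 1.* Write $B=B(c,r)$. Suppose $|\mu-c|>r/\eta$, and put $\nu=(c-\mu)/|c-\mu|$. On $B$ we have $|U-\nu|\le3\eta$.

The nonnegative function $1+\langle U,\nu\rangle$ has integral $1$. Its integral over $B$ is at least $(2-3\eta)(\frac12-\eta)\ge1-4\eta$. Since $|U+\nu|^2\le2(1+\langle U,\nu\rangle)$,
$$\int_{B^c}|U+\nu|^2d\pi\le8\eta,\qquad\int\min_\pm|U\mp\nu|^2d\pi\le9\eta .$$
Consequently $Q=\int(|U|^2I-UU^\top)d\pi$ satisfies $\|Q-\Pi_\nu\|_{\rm op}\le12\sqrt\eta=0.012$.

Lemma 7 gives $Q/2\preceq N\preceq Q$. Thus $N[\nu]\le0.012$ and $N\succeq\frac12\Pi_\nu-0.006I$. It follows that $\chi(N)=1$, and that one bottom eigenvector satisfies $\langle n,\nu\rangle\ge0.98$.

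For this $n$, the measure $\langle U,n\rangle_+d\pi$ gives $B$ mass at least $0.48$. It gives $B^c$ mass at most $\int_{B^c}|U+\nu|\,d\pi<0.003$. So $B$ carries at least four fifths of the total.

The point $z_n$ is a global minimizer, because the measure is supported in $K_0$. Comparing it with $c$ gives
$$0\ge\tfrac45(|z_n-c|-2r)-\tfrac15|z_n-c|.$$
Hence $|z_n-c|\le3r$.

*Property 2.* For both signs, use Lemma 6 to search the segments $[q,z_n]$, $[\mu,z_n]$ and $[z_n,z_{-n}]$. Two further line searches combine the three results into a point $p_n$ at least as good as each. Then search $[p_n,p_{-n}]$ for both signs, and let $p$ be the geodesic midpoint of the two results. The point $p$ does not depend on the sign of $n$.

Let $\tilde p$ be the point a fraction $\chi(N)$ of the way from $q$ to $p$, with $\tilde p=q$ when $\chi(N)=0$. This is a continuous function of all the answers. Finally search $[q,\mu]$, search the segment from the result to $\tilde p$, and project onto $\mathcal B$. Convexity of $F$ gives Property 2.

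There are boundedly many stages, each of size at most $Cd$. ∎

**Lemma 9.** *Let $Z$ be as in Lemma 8. Let $x\ne0$ with $|x|\le\tanh R$, and write $\Phi=\Phi_x$.*

1. *If $0<\varepsilon\le1$ and $\pi\{|\Phi+x^*|\ge\varepsilon\}\ge\frac12-\eta$, then some segment $[q,z]$ with $z\in Z$ passes within distance $\log(1/\varepsilon)+C$ of $x$.*
2. *If $|n|=1$, $s\ge(1+2R)^{-1/2}$ and $\pi\{|\Phi-n|\le s\}\ge\frac12-\eta$, then some $z\in Z$ satisfies $|\Phi(z)-n|\le4s/\eta$.*

*Proof.* Recall that $\Phi(q)=-x$.

(1) By (1), the set in question lies in $B(x^*,\sigma/\varepsilon)$, and $\sigma/\varepsilon\ge\tau$. Lemma 8 and (1) give $z\in Z$ with $|\Phi(z)+x^*|\ge\varepsilon\eta$.

If $|x^*-x|\ge\varepsilon\eta/2$, then $\rho(q,x)\le\log(1/\varepsilon)+C$ already. Otherwise $|\Phi(z)-\Phi(q)|\ge\varepsilon\eta/2$, and (S1) applies.

(2) Put $t=|n+x^*|$. If $t\le4s/\eta$, take $z=q$, since $|n+x|=|x|t\le t$.

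Otherwise let $c=\Phi^{-1}(n)$, so that $|c-x^*|=\sigma/t$. If $|\Phi(y)-n|\le s$, then (1) gives
$$|y-c|=\frac{\sigma|\Phi(y)-n|}{t\,|\Phi(y)+x^*|}\le r:=\frac{2\sigma s}{t^2}.$$
Since $t\le2/|x|$, we have $r\ge s(1-|x|^2)/2\ge\tau$. Lemma 8 gives $z\in Z$ with $|z-c|\le r/\eta\le|c-x^*|/2$. By (1) again,
$$|\Phi(z)-n|\le\frac{2\sigma r/\eta}{(\sigma/t)^2}=\frac{4s}\eta.\qquad∎$$

**Lemma 10.** *There are an absolute constant $A_0$ and a protocol of size at most $Cd$ whose output $q\in\mathcal B$ satisfies $\Delta(q)\le A_0\lambda$ in every transcript.*

*Proof.* We run a bounded number of searches, each starting from the previous output. A search never increases $F$, so we may assume that the current point is not $m$.

*The first search.* Start at $q=0$ with $\omega=1$. Markov's inequality gives $P\{\rho(m,Y)\le2W\}\ge1/2$. On this set,
$$|\Phi_m+m^*|\ge1-\tanh W\ge e^{-2W}.$$
Lemma 9(1) gives a searched segment within distance $2W+C$ of $m$. By (3), the output has $\Delta\le CW^2$. All later points therefore satisfy $\rho(q,m)\le A_1W$ for an absolute constant $A_1\ge1$.

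*Contraction.* From now on use $\omega=w_q$. Let $x\in[q,m]$ be at distance $\min\{\rho(q,m),\eta W/4\}$ from $q$. Work in coordinates with $q=0$. Then $\nu=-x/|x|$ is the direction at $x$ toward $q$.

The derivative of $F$ at $x$ in this direction is nonnegative, so the hypothesis of (4) holds. Moreover, $|\Phi_x+x^*|<\eta$ implies $\langle\Phi_x,\nu\rangle\ge1-\eta$. By (4) and (2),
$$\pi_q\{|\Phi_x+x^*|<\eta\}\le\tfrac12+\tfrac\eta2+\tfrac\eta2 .$$
Lemma 9(1), (2) and (3) now give
$$\Delta(q')\le\Delta(x)+CW\le\Big(1-\frac\eta{4A_1}\Big)\Delta(q)+CW.\tag{8}$$

After an absolute number of these searches, $\Delta(q)\le\eta^2W^2/64+CW$. If $W$ is below a suitable absolute constant, we are done, because $\lambda\ge1$. Otherwise $\Delta(q)\le\eta^2W^2/32$, and hence $\rho(q,m)\le\eta W/4$.

*The last search.* Now $x=m$ in (8), so $\Delta(q')\le CW$. Put $\kappa=\lambda/W$ and $s=\sqrt{48\kappa/\eta}$. If $s>\eta/16$, then $W\le C\lambda$ and we are done.

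Suppose $s\le\eta/16$. Let $n$ be a bottom unit eigenvector of $H_m$, and let $\vartheta$ be the angle between $e_m(y)$ and $n$. Since $H_{m,y}[n]=\cos^2\vartheta+w_m(y)\sin^2\vartheta$, we have
$$\int\sin^2\vartheta\,d\pi_m\le\kappa.$$
Also $w(t)(1-\tanh(t/2))^2\le4$ for all $t\ge0$. Thus $\int(1-|\Phi_m|)^2d\pi_m\le4/W\le4\kappa$. Together these bounds give
$$\int\min_\pm|\Phi_m\mp n|^2d\pi_m\le12\kappa .$$

By Markov's inequality, the two sets $S_\pm=\{|\Phi_m\mp n|\le s\}$ together have $\pi_m$-mass at least $1-\eta/4$. By (4), each has mass at most $(1+s)/2$. So each has $\pi_m$-mass at least $\frac12-\frac\eta2$. By (2), each has $\pi_q$-mass at least $\frac12-\eta$.

Since $s\ge W^{-1/2}$, Lemma 9(2) applies to both sets. By (S2), a searched segment passes within distance $12s/\eta$ of $m$. The second bound in (3) yields $\Delta(q')\le CWs^2\le C\lambda$. ∎

### D. Exact Local Convexification

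**Lemma 11.** *There are absolute constants $\delta_0\in(0,1]$ and $C_1\ge1$ with the following property. For any $q,y\in\mathbb D^d$, put $g(v)=\frac12\rho(\exp_qv,y)^2$ and $H=H_{q,y}$. For $|v|\le\delta_0$ and all $\xi\in\mathbb R^d$,*
$$\big|g(v)-g(0)-\langle\nabla g(0),v\rangle-\tfrac12H[v]\big|\le\tfrac1{28}H[v],\tag{9}$$
$$\big|\nabla^2g(v)[\xi]-H[\xi]\big|\le\tfrac12H[\xi]+C_1H[v]\,|\xi|^2.\tag{10}$$

*Proof.* Write $\rho=\rho(q,y)$, $w=w(\rho)$ and $e=e_q(y)$, choosing $e$ arbitrarily if $\rho=0$. Put $\alpha=\langle v,e\rangle$ and $\beta=\Pi_e[v]$. By the law of cosines, $g(v)=A(z(\alpha,\beta))$, where $A(z)=\frac12\operatorname{arcosh}^2z$ and
$$z(\alpha,\beta)=\cosh\rho\,\cosh\sqrt{\alpha^2+\beta}-\alpha\sinh\rho\,\frac{\sinh\sqrt{\alpha^2+\beta}}{\sqrt{\alpha^2+\beta}} .$$
The function $z$ is entire. The function $A$ is holomorphic off $(-\infty,-1]$, with
$$A'(z)=\int_0^\infty\frac{dt}{z+\cosh t},\qquad A'(\cosh\rho)=\frac\rho{\sinh\rho}.\tag{11}$$

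On a complex polydisc of absolute radius about $(0,0)$, we have $|z-\cosh\rho|\le\frac12\cosh\rho$. On this disc of values, (11) gives $|A'|\le2\rho/\sinh\rho$. Hence $A(z(\alpha,\beta))-A(z(\alpha,0))$ is bounded by $2w$ on the polydisc. It vanishes at $\beta=0$, and its $\beta$-derivative at the origin is $w/2$.

Also $A(z(\alpha,0))=\frac12(\rho-\alpha)^2$ and $H[v]=\alpha^2+w\beta$. The Schwarz lemma and Cauchy's estimates therefore give
$$g(v)=\tfrac12\rho^2-\rho\alpha+\tfrac12H[v]+\tfrac12w\,\Pi_e[v]\,E(v).$$
Here $E(0)=0$, and the first two derivatives of $E$ are bounded by an absolute constant on a ball of absolute radius.

Choose $\delta_0$ so that $|E|\le1/14$. Since $w\Pi_e\preceq H$, this proves (9). The Hessian of the last term, evaluated at $\xi$, has absolute value at most
$$\tfrac1{14}H[\xi]+C\sqrt{H[v]H[\xi]}\,|\xi|+CH[v]|\xi|^2 .$$
The arithmetic–geometric mean inequality gives (10). ∎

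**Lemma 12.** *There is a protocol of size at most $Cd$ whose output equals $m(P)$ for every $P$ and every transcript.*

*Proof.* Start with Lemma 10. Taking expectations in (9) at $m$, and using convexity along rays, gives
$$\Delta(q)\ge\tfrac\lambda4\,\rho(q,m)\min\{\rho(q,m),\delta_0\}.\tag{12}$$
Thus $\Delta(q)\le A_0\lambda$ implies $\rho(q,m)\le S:=\max\{\delta_0,4A_0/\delta_0\}$.

*Newton steps.* At the current point $q$, minimize
$$J(v)=\langle\nabla F(q),v\rangle+H_q[v]\quad\text{over }|v|\le\delta_0 .$$
This is a stage of size $d$, since $J$ is an expectation of convex quadratics. Let $q'$ be the projection of $\exp_qv$ onto $\mathcal B$.

Put $t=\delta_0/S$ and $v_0=t\log_qm$. By (9) and convexity,
$$F(q')-F(q)\le J(v_0/4)=\tfrac14\big(\langle\nabla F(q),v_0\rangle+\tfrac14H_q[v_0]\big)\le\tfrac14\big(F(\exp_qv_0)-F(q)\big)\le-\tfrac t4\Delta(q).$$
So an absolute number of steps gives $\Delta(q)\le a_0\lambda$, for any prescribed absolute constant $a_0>0$. Set
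$$\delta_1=\min\{\delta_0,(288C_1)^{-1/2}\},\qquad a_0=\delta_1^2/32.$$

*Locating the mean in an ellipsoid.* Let $v_*=\log_qm$. By (12), $|v_*|\le\delta_0$. Applying (9) to $F(m)\le F(\exp_q(v_*/2))$ gives $\langle\nabla F(q),v_*\rangle\le-\frac{37}{56}H_q[v_*]$. Applying (9) once more gives
$$H_q[v_*]\le8\Delta(q)\le8a_0\lambda.$$

The point $v_*$ is critical for $F\circ\exp_q$, and the differential of $\exp_q$ does not shrink lengths. So the Hessian of $F\circ\exp_q$ at $v_*$ is at least $\lambda I$. By (10),
$$\lambda\le\tfrac32\lambda_{\min}(H_q)+8C_1a_0\lambda.$$
Hence $\lambda_{\min}(H_q)\ge\lambda/2$.

Define $M_y=I+(w_q(y)-1)M(e_q(y))$, with $M_q=I$. It is continuous in $(q,y)$, belongs to $V$, and satisfies $\frac12H_{q,y}\preceq M_y\preceq H_{q,y}$. Measure $\bar M=\mathbb EM_Y$ by a stage with domain $\{Q\in V:I\preceq Q\preceq(1+2R)I\}$. Then
$$\bar M[v_*]\le8a_0\lambda\le\delta_1^2\lambda_{\min}(\bar M).$$
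So $v_*$ lies in the ellipsoid $\mathcal O=\{v:\bar M[v]\le\delta_1^2\lambda_{\min}(\bar M)\}$. On this ellipsoid $|v|\le\delta_1$.

*The corrected loss.* Put $C_2=2C_1$, and define on $\mathcal O$
$$\ell(v,y)=\tfrac12\rho(\exp_qv,y)^2+\big(C_2|v|^2-\tfrac18\big)(M_y-\bar M)[v].$$
For $Q\succeq0$, the Hessian of $|v|^2Q[v]$ evaluated at $\xi$ is
$$2Q[v]|\xi|^2+8\langle v,\xi\rangle v^\top Q\xi+2|v|^2Q[\xi].$$
The middle term has absolute value at most $Q[v]|\xi|^2+16|v|^2Q[\xi]$. By (10), the Hessian of the first term of $\ell$ is at least $\frac12M_y-C_2M_y[v]I$. Adding these estimates gives
$$\nabla_v^2\ell\succeq\big(\tfrac14-14C_2|v|^2\big)M_y+\big(\tfrac14-18C_2|v|^2\big)\bar M-3C_2\bar M[v]\,I\succeq0\quad\text{on }\mathcal O.$$
This holds for every $y$ and every $\bar M$ in its domain, whether or not $\bar M$ is the true mean.

Parametrize $\mathcal O$ by $v=\delta_1\lambda_{\min}(\bar M)^{1/2}\bar M^{-1/2}b$ with $|b|\le1$. This is a valid stage of size $d$. In a transcript the correction has mean zero, so $\mathbb E\ell(v,Y)=F(\exp_qv)$. Its unique minimizer is $v_*$. Output the projection of $\exp_qv$ onto $\mathcal B$. ∎

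### Proof of Theorem 2

Let $q(u)$ be the output of Lemma 12, defined on $K=\prod_iK_i$. Put
$$\delta=\min\{\delta_0,(4C_1(2+2R))^{-1/2}\}.$$

There is $\zeta>0$ such that every $\zeta$-transcript, for every $P$, satisfies $\rho(q(u),m(P))\le\delta/4$. Otherwise take counterexamples with $\zeta\to0$. The probability measures on $\mathcal B$ form a weakly compact set, and $K$ is compact. The expected stage losses, their minima, and $m(P)$ are continuous. A limit point would be an exact transcript with the wrong output.

Let $(L_0,\gamma)$ be given by Lemma 5 for this $\zeta$. Choose a smooth map $\tilde q$ within distance $\delta/4$ of $q$ on $K$. For $|v|\le\delta$, let
$$g(u,v,y)=\tfrac12\rho(\exp_{\tilde q(u)}v,y)^2 .$$
Here $I\preceq H_{\tilde q(u),y}\preceq(2+2R)I$, so (10) gives $\nabla_v^2g\succeq\frac14I$. All second derivatives in $(u,v)$ are bounded. As in Lemma 5, $G=g+B|u|^2$ is jointly convex for large $B$.

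Choose $\varepsilon>0$ with $\varepsilon\operatorname{osc}G\le\gamma/2$. Set $L=L_0+\varepsilon G$, and let $\psi(u,v)$ be the projection of $\exp_{\tilde q(u)}v$ onto $\mathcal B$. Let $r$ be the excess expected $L$-loss of $(u,v)$.

If $r\le\gamma/2$, then $u$ is a $\gamma$-minimizer of $\mathbb EL_0$. Hence $v_*=\log_{\tilde q(u)}m$ has norm at most $\delta/2$ and is feasible. Comparing $(u,v)$ with $(u,v_*)$ gives
$$r\ge\varepsilon\big(F(\exp_{\tilde q(u)}v)-F(m)\big)\ge\varepsilon\,\Delta(\psi(u,v)).$$
If $r>\gamma/2$, then $\Delta(\psi(u,v))\le2R^2\le4R^2r/\gamma$.

This proves (6) on the compact domain, with $\Gamma=\max\{1/\varepsilon,4R^2/\gamma\}$. Extend $L$ convexly to the whole space, and precompose $\psi$ with the projection onto the domain. By (5), inequality (6) persists and all minimizers remain in the domain. The dimension is the size of the protocol plus $d$. ∎

### Proof of Theorem 3

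(1) Let $P$ be uniform on the $2d$ points $\exp_0(\pm Re_i)$, and let $u$ minimize $\mathbb E_PL$. Choose subgradients $G(y)\in\partial L(u,y)$ with $\mathbb E_PG=0$.

Let $\nu$ be a signed measure on these points with total mass zero and $\int G\,d\nu=0$. For small $t$, the point $u$ also minimizes the expected loss under $P+t\nu$. Hence $m(P+t\nu)=\psi(u)=0$, and so $\int\log_0y\,d\nu=0$.

On measures of total mass zero, the first condition has rank at most $k$ and the second has rank $d$. Therefore $k\ge d$. This is the argument of [7].

(2) Suppose $\varphi$ exists. Take $k+2$ points $y_i=\exp_0(t_ie_1)$ with distinct $t_i\in(0,R)$. There is a nonzero signed measure $\nu=\sum_i\nu_i\delta_{y_i}$ that annihilates $1$ and $\varphi$.

Fix $x$ in the interior of $\mathcal B$. By balancing each $y_i$ against a point on the opposite ray from $x$, we obtain a finitely supported $P$ with Fréchet mean $x$ that charges every $y_i$. For small $t$, the measure $P+t\nu$ has the same expectation of $\varphi$, and hence the same Fréchet mean. Thus $\int\log_xy\,d\nu=0$.

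It follows that $x\mapsto\int\rho(x,y)^2d\nu$ is constant on the interior of $\mathcal B$. Taking $x=\exp_0(se_2)$ shows that
$$b\mapsto\sum_i\nu_iA(b\cosh t_i)$$
is constant on an interval of values $b=\cosh s$.

Let $t_*$ be the largest $t_i$ with $\nu_i\ne0$. By analyticity, the sum over the nonzero $\nu_i$ is constant for all $b>-1/\cosh t_*$. As $b$ decreases to this endpoint, (11) shows that exactly one term has unbounded derivative. This is a contradiction.

(3) Unit vectors at Euclidean distance at least $1/\cosh(R/2)$ give points on the boundary of $\mathcal B$ at hyperbolic distance at least $R$. Lifting a maximal separated subset of the unit ball of $\mathbb R^{d-1}$ to a hemisphere yields such points $x_1,\dots,x_N$ with $N\ge\cosh^{d-1}(R/2)$.

Put $u_i=\iota(x_i)$ and $K=\operatorname{conv}\{u_1,\dots,u_N\}$. Fix $i\ne j$, and let $\bar u$ be the image under $\iota$ of the midpoint of $[x_i,x_j]$. It minimizes $L(\cdot,x_i)+L(\cdot,x_j)$. So there is $g\in\partial L(\bar u,x_i)$ with $-g\in\partial L(\bar u,x_j)$.

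The subgradient inequalities give
$$|\langle g,u_l-\bar u\rangle|\le4R^2\ \text{ for all }l,\qquad\langle g,u_j-u_i\rangle\ge\tfrac12\rho(x_i,x_j)^2\ge\tfrac12R^2 .$$
Hence the sets $u_i+K/17$ are pairwise disjoint. They all lie in $\frac{18}{17}K$. Comparing volumes in the affine hull gives $N\le18^k$. ∎

### Proof of Theorem 4

Let $\mathcal E_R$ be the risk with $Y^{(R)}$ in place of $Y$. Put $t_R=(\mathbb E\rho(Y,Y^{(R)})^2)^{1/2}$. Then $t_R\to0$, and Minkowski's inequality gives
$$\big|\sqrt{\mathcal E_R(h)}-\sqrt{\mathcal E(h)}\big|\le t_R\quad\text{for every }h.\tag{13}$$

We use two standard bounds for classes of $[0,B]$-valued functions.

- A class of pseudo-dimension $D$ has $L^1$ covering numbers at most $2\big((2eB/\varepsilon)\log(2eB/\varepsilon)\big)^D$ for $0<\varepsilon\le B$ [23, Theorem 6].
- For $j$ samples, the probability of a uniform deviation greater than $\varepsilon$ is at most $8\mathcal N\exp(-j\varepsilon^2/(128B^2))$, where $\mathcal N$ bounds the empirical $L^1$ covering number at scale $\varepsilon/8$ [24, Theorem 9.1].

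Fix $R$. Clipping does not increase pseudo-dimension, and $L_R$ is bounded and Lipschitz on the box. Covering the $k$ coordinates separately shows that the loss class has covering number $e^{o(n)}$ at each fixed scale. By Borel–Cantelli, its uniform deviation tends to zero almost surely.

The approximation assumption and the Lipschitz property then show that the surrogate risk of the fitted function tends to the infimum over measurable functions. This infimum equals the expected conditional minimum, since measurable near-minimizers can be chosen from a countable dense subset of the box.

Applying (6) conditionally on $X$ gives $\mathcal E_R(h_{n,R})\to\inf\mathcal E_R$. By (13),
$$\limsup_n\sqrt{\mathcal E(h_{n,R})}\le\sqrt{\inf\mathcal E}+2t_R\quad\text{almost surely}.$$

The validation losses are bounded by $4N_n^2$. Hoeffding's inequality bounds the probability that any of the $N_n$ validation errors deviates by more than $\varepsilon$ by
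$$2N_n\exp\big(-\lfloor n/2\rfloor\varepsilon^2/(8N_n^4)\big),$$
which is summable. Since $t_{N_n}\to0$, (13) gives $\limsup_n\mathcal E(h_n)\le\limsup_n\mathcal E(h_{n,R})$ almost surely for every integer $R$. Let $R\to\infty$. ∎

## VI. Conclusion and Future Works

**Conclusion.** On every hyperbolic ball, the least dimension of a consistent convex surrogate for squared geodesic error lies between $d$ and $Cd$. Curvature rules out least squares and makes embeddings grow with the radius, yet it changes the optimal dimension by at most a constant factor. Truncation and capacity control then give universal consistency for the intrinsic risk with $O(d)$ outputs.

**Future Works.** Our construction is an existence result, and we report no experiments. We have not determined the best constant $C$ or the trade-off between $k$ and $\Gamma$. We also leave open whether one loss can serve all radii at once, and whether a radius-independent bound holds under variable negative curvature.
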